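# DCA for ℓ₁−ℓ₂-Minimization Can Need Superpolynomially Many Steps on Gaussian Matrices and Just Beyond the Cumulative Coherence Bound

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** The ℓ₁−ℓ₂-minimization model is usually solved by the difference of convex algorithm (DCA). We ask how long this algorithm can take when it does recover a sparse signal from noiseless data, using the standard initialization and exact subproblems. For an $m\times n$ Gaussian matrix with $m/n$ bounded away from 0 and 1, we prove that with high probability there are signals that DCA recovers exactly, but only after more than $\exp(n^{1/15})$ iterations. During these iterations the relative error stays above an inverse polynomial in $n$. The signals depend on the matrix and have at most $(1-c)m$ nonzero entries, for a constant $c>0$. The proof shows that any prescribed small block, suitably scaled, occurs to very high precision in a simplex tableau of the Gaussian basis pursuit problem. We also show that the cumulative coherence condition $\mu_1(s)+\mu_1(s-1)<1$, under which one iteration suffices, is sharp for the running time. If 1 is replaced by any larger constant, there are matrices on which recovering an $s$-sparse signal, $s\ge2$, takes $2^{\Omega(n/s)}$ iterations.

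**INDEX TERMS** ℓ₁−ℓ₂-minimization, difference of convex algorithm, Gaussian matrix, cumulative coher, iteration complexity, compressed sensing.

## I. INTRODUCTION

Compressed sensing seeks a sparse vector $x\in\mathbb R^n$ from measurements $y=Ax$, where $A\in\mathbb R^{m\times n}$ and $m<n$. The direct formulation is the ℓ₀-minimization model

$$\min_z\|z\|_0\quad\text{subject to}\quad Az=y. \tag{1}$$

This problem is NP-hard. Its standard relaxation is ℓ₁-minimization, or basis pursuit [1]. A popular nonconvex alternative is the ℓ₁−ℓ₂-minimization model [2], [3]:

$$\min_z\|z\|_1-\|z\|_2\quad\text{subject to}\quad Az=y. \tag{2}$$

Recovery conditions for (2) have been studied through restricted isometry [3], coherence [4] and cumulative coherence [5]. They concern global minimizers, which are NP-hard to compute in general [6]. In practice one runs DCA [7], [2], [3]. For (2), it starts from $u^0=0$ and iterates

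$$x^{k+1}\in\arg\min_{Az=y}\ \|z\|_1-\langle u^k,z\rangle,\qquad u^{k+1}=\frac{x^{k+1}}{\|x^{k+1}\|_2}. \tag{3}$$

Each step is a linear program, and the first is basis pursuit. A *run* is any sequence satisfying (3), with arbitrary choices when there are ties.

Shi and Wang [5] seek a cumulative coherence condition under which (2) improves on basis pursuit. They point out that DCA is only guaranteed to reach stationary points, and they test recovery on Gaussian matrices at sparsities well beyond the coherence bounds. This leads to a basic question. When the first step of (3) fails and a later step succeeds, is the recovery efficient?

We show that it need not be, in both settings considered in [5]. Our main theorem concerns typical Gaussian matrices. As in uniform recovery theory, the matrix is drawn first and the worst signal is then considered. Our second theorem shows that exponential running times begin immediately beyond the classical cumulative coherence bound. To our knowledge, no superpolynomial lower bound for (3) has been published, even for specially designed matrices.

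Section II collects the tools. Section III states the results, Section IV compares them with earlier work, and Section V concludes. The theorems are proved in the Appendix.

*Notations:* $[n]=\{1,\dots,n\}$. $A_i$ is the $i$th column of $A$, and $A_T$ is the submatrix with columns in $T$. $\mathbb R^S$ is the space of vectors supported in $S$, and $\mathbf 1$ is the all-ones vector. Unmarked norms are Euclidean or operator norms, and $t_+=\max(t,0)$. A Gaussian matrix has independent $N(0,1)$ entries. Rescaling $A$ and $y$ by a common factor does not affect (3).

## II. PRELIMINARY

**Definition 1 ([8]):** For a matrix with unit columns, the cumulative coherence is

$$\mu_1(s)=\max_i\ \max_{|S|=s,\ i\notin S}\ \sum_{j\in S}|\langle A_i,A_j\rangle|.$$

The coherence is $\mu=\mu_1(1)$, and $\mu_1(s)\le s\mu$.

**Lemma 1 ([8]):** If $\mu_1(s)+\mu_1(s-1)<1$, basis pursuit recovers every $s$-sparse $x$. Thus $x^1=x$ in (3).

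For Gaussian matrices we fix $\rho\in(0,1/2)$ and assume

$$\rho n\le m\le(1-\rho)n,\qquad n\to\infty. \tag{4}$$

Positive constants $c,c_1,c_2,\dots$ depend only on $\rho$. Lemma 2 records standard singular value and null space estimates.

**Lemma 2 ([1, Chs. 4, 6, 9]):** Let $A$ be Gaussian, assume (4), and let $A'$ consist of its first $n'=n-o(n)$ columns. There are $c_1,c_2>0$ such that the following hold with probability $1-o(1)$, where $s_0=\lfloor c_2n\rfloor\le m/2$.

(a) $\|A\|\le3\sqrt n$, and $\|A'^\top v\|\ge c_1\sqrt n\|v\|$ for all $v$.

(b) $\|h_I\|_1\le\frac12\|h_{I^c}\|_1$ for all $h\in\ker A$ and $|I|\le s_0$.

(c) For all $z$ and $|I|\le s_0$, every basis pursuit solution $\hat z$ for $(A',A'z)$ satisfies $\|\hat z-z\|_1\le6\|z_{I^c}\|_1$.

Part (b) has a dual form. For $|I|\le s_0$ and $v\in\mathbb R^I$, there is $\lambda$ with

$$A_I^\top\lambda=v,\qquad\|A_{I^c}^\top\lambda\|_\infty\le\tfrac12\|v\|_\infty. \tag{5}$$

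To see this, extend the functional $h_{I^c}\mapsto-\langle v,h_I\rangle$, $h\in\ker A$, by the Hahn–Banach theorem. This extends $v$ to a vector orthogonal to $\ker A$.

Lemma 3 approximates a parabola to exponential accuracy with few linear inequalities. It is the sawtooth construction of [9], [10], with a tolerance added. The analogous construction for a disc is due to Ben-Tal and Nemirovski [11]. For $q\ge1$, put

$$\phi(t)=2\min(t,1-t),\qquad\Gamma(\tau)=\tau_0-\sum_{j=1}^q4^{-j}\tau_j.$$

**Lemma 3:** (a) If $\tau_0\in[0,1]$ and $\tau_j=\phi(\tau_{j-1})$ for $j\in[q]$, then $\Gamma(\tau)\le\tau_0^2+4^{-q-1}$.

(b) If $0\le\eta\le1$, $\tau\ge0$ and $\tau_j\le\phi(\tau_{j-1})+\eta$ for $j\in[q]$, then $\|\tau\|_\infty\le1+\eta$ and $\Gamma(\tau)\ge\tau_0^2-2\eta$.

*Proof:* Let $\psi(t)=t(1-t)$. Then $4\psi(t)=1-(1-\phi(t))^2$ and $t+\psi(t)=1-(1-t)^2$.

In (a), these give $\tau_j+\psi(\tau_j)=4\psi(\tau_{j-1})$. Multiplying by $4^{-j}$ and summing yields $\Gamma(\tau)=\tau_0^2+4^{-q}\psi(\tau_q)$, and $\psi\le1/4$.

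In (b), we have $-\eta\le\phi(\tau_{j-1})\le1$. This bounds $\|\tau\|_\infty$ and gives $\tau_j+\psi(\tau_j)\le4\psi(\tau_{j-1})+4\eta$. Sum as before and use $\psi(\tau_q)\ge-2\eta$. □

Lemma 4 reduces a DCA step to a linear program over a polytope. Let $z$ and $u$ be supported in $T$, and let the columns of $H$ be a basis of $\ker A\cap\mathbb R^T$. Suppose that

$$F=\{\xi:z+H\xi\ge0\}$$

is nonempty and bounded. Let $\hat\xi$ minimize $\langle\mathbf 1-u,H\xi\rangle$ on $F$.

**Lemma 4:** There is a *multiplier* $\pi\in\mathbb R^T$, meaning that $\pi\ge0$, $H^\top(\mathbf 1-u-\pi)=0$ and $\langle\pi,z+H\hat\xi\rangle=0$. Every multiplier satisfies

$$\langle\pi,z+H\xi\rangle=\langle\mathbf 1-u,H(\xi-\hat\xi)\rangle, \tag{6}$$

and $(\mathbf 1-u-\pi)_T=A_T^\top\lambda$ for some $\lambda$.

Suppose also that $\|\pi\|_\infty<2$ and $|\langle A_i,\lambda\rangle|<1$ for $i\notin T$. Then the minimizers of $\|x\|_1-\langle u,x\rangle$ subject to $Ax=Az$ are exactly the vectors $z+H\xi$ with $\xi$ optimal on $F$.

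*Proof:* The first part is linear programming duality. For the second, put $\zeta=A^\top\lambda+u$. On $Ax=Az$, the objective equals a constant plus $\sum_i(|x_i|-\zeta_ix_i)$. This sum is nonnegative and vanishes at $z+H\hat\xi$. It can vanish only if $x\ge0$ and $x\in\mathbb R^T$. □

## III. MAIN RESULT

**Theorem 1:** Let $A$ be Gaussian and assume (4). With probability $1-o(1)$, there are a set $S$ with $|S|\le(1-c)m$ and a nonempty open set $\Omega\subset\mathbb R^S$ such that the following hold for every $x\in\Omega$ and $y=Ax$.

(a) $x$ is the unique solution of (1) and a strict local minimizer of (2).

(b) Every run of (3) satisfies $x^k=x$ for all sufficiently large $k$.

(c) Every run of (3) satisfies

$$\|x^k-x\|\ge n^{-157}\|x\|\qquad\text{for }1\le k\le\exp(n^{1/15}).$$

The exponents have not been optimized. If the matrix may be designed, the signal can be 2-sparse and the error can stay constant.

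**Theorem 2:** Let $s\ge2$ and $q\ge8$ be integers, let $\varepsilon>0$, and put $n=2s(3q+4)$. There are an $s$-sparse $x\in\mathbb R^n$ and a matrix $A$ with $n$ unit columns such that:

(a) $\mu\le(1+\varepsilon)/(2s-1)$, and hence $\mu_1(s)+\mu_1(s-1)\le1+\varepsilon$.

(b) Any $4s-1$ columns are independent, so (1) recovers every $s$-sparse vector.

(c) For $y=Ax$, every run of (3) satisfies $x^k=x$ for all sufficiently large $k$, but $\|x^k-x\|\ge\frac25\|x\|$ for $1\le k\le2^{q-7}$.

Theorem 1 rests on the following property of Gaussian matrices, which does not involve DCA.

**Theorem 3:** Let $A$ be Gaussian and assume (4). Put $q=\lfloor n^{1/14}\rfloor$ and let $1\le D,d\le3q$. Let $\Xi\in\mathbb R^{D\times d}$ be a deterministic matrix with entries in $[-1/n,1/n]$, and let $N$ consist of the last $d$ indices of $[n]$.

With probability $1-o(1)$, after changing the signs of some columns, there are sets $J\subset B\subset[n]\setminus N$ with $|J|=D$ and $|B|=m$ such that the following hold for $\lambda=A_B^{-\top}\mathbf 1$.

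(a) $\|A_B^{-1}\|\le n^{12}$, and $|\langle A_i,\lambda\rangle|<1$ for all $i\notin B$.

(b) $\langle A_j,\lambda\rangle>1-2^{-12q}$ for all $j\in N$.

(c) The rows of $-A_B^{-1}A_N$ indexed by $J$ differ from $\Xi$ by less than $2^{-12q}$ in each entry.

In linear programming terms, $B$ is a dual feasible basis of basis pursuit. The columns in $N$ have almost zero reduced cost, and the tableau contains an almost exact copy of $\Xi$. Choosing the signal then lets us use this block as a system of inequalities for DCA.

## IV. COMPARISON WITH EXISTING BOUNDS

**Results on DCA.** The convergence theory in [2], [3], [7] gives descent and stationarity. Yin and Xin [12] give conditions under which iterative ℓ₁ methods succeed whenever basis pursuit does. These results give no polynomial bound on the recovery time once basis pursuit fails. The lower bound of Gratton and Toint [13] uses a designed difference of convex functions. NP-hardness [6] does not imply a slow successful run, since DCA could simply stop at a wrong point.

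There is an elementary upper bound. For $y\ne0$, the objective in (2) strictly decreases whenever the iterate changes. Indeed, $\|x^{k+1}\|=\langle u^k,x^{k+1}\rangle$ and feasibility force $x^{k+1}=x^k$. If each subproblem returns a basic solution, the iterate therefore changes at most $2^n$ times. Together with Theorem 1, the worst recovery time on a typical Gaussian matrix is $\exp(n^{\Theta(1)})$ in the regime (4).

**Other iterative methods.** Exponential examples are known for the simplex method [14] and the Lasso path [15]. They use designed matrices. After Gaussian perturbation, the shadow-vertex method and the Lasso path have polynomial complexity [16], [17]. In those results the right-hand side is not chosen after the perturbation. Theorem 1 shows that, for DCA, even a completely random matrix gives no polynomial bound valid for all recoverable signals.

**The coherence boundary.** Lemma 1 and Theorem 2 show that the worst recovery time jumps from one iteration to $2^{\Omega(n/s)}$ when $\mu_1(s)+\mu_1(s-1)$ crosses 1. For coherence, this boundary is $1/(2s-1)$, the curve T6 in [5].

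The plots in [5] place a proposed sufficient condition above T6. No condition on $\mu$ alone can guarantee uniform recovery there, because the $2s$ vertices of a regular simplex are dependent and have coherence $1/(2s-1)$ (see also [18]). For the parameters plotted in [5], the coefficient of $\max_{j\in S_1}|h_j|$ in its inequality (20) is negative, so that maximum cannot be replaced by an upper bound. Our proofs do not use that condition.

## V. CONCLUSION

Successful recovery by DCA can take superpolynomially many steps on a typical Gaussian matrix. It can also take $2^{\Omega(n/s)}$ steps arbitrarily close to the cumulative coherence boundary. Both statements concern the noiseless iteration (3), and both hold for every way of resolving ties.

The Gaussian result is asymptotic, and its signals depend on $A$. It leaves open the recovery time for a signal drawn independently of $A$, and the smallest sparsity at which slow recovery occurs on Gaussian matrices.

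## APPENDIX

### A. Proof of Theorem 3

Let $A'$ consist of the first $n'=n-d$ columns, and put

$$Q=\{\lambda:\|A'^\top\lambda\|_\infty\le1\}.$$

Almost surely, exactly $m$ constraints are tight at each vertex of $Q$. We call their index set its *basis*. On the event of Lemma 2, $Q$ lies in the ball of radius $1/c_1$.

Steps 1–3 select many nearly independent bases using only $A'$. Step 4 uses the remaining columns $A_N$.

**Step 1: many well-conditioned bases.** We claim that, with probability $1-o(1)$, there is a family $\mathcal B$ of at least $e^{c_3n}$ distinct bases with $\|A_B^{-1}\|\le n^{12}$.

Fix $K\subset[n']$ with $|K|=s_0$. Let $y_K=nA_K\mathbf 1+g$, where $g$ is an independent standard Gaussian vector. Almost surely, a unique vertex $\lambda$ maximizes $\langle y_K,\cdot\rangle$ on $Q$. Let $B$ be its basis and $\sigma=A_B^\top\lambda$. The basis pursuit solution for $(A',y_K)$ is $z=A_B^{-1}y_K$, extended by zero, and its signs on $B$ are $\sigma$.

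With probability $1-o(1)$, Lemma 2(a) gives $g=A'e$ with $\|e\|_1=O(\sqrt n)$. Lemma 2(c) then gives

$$K\subset B,\qquad\|z\|_\infty\le2n. \tag{7}$$

Condition on $g$, on a particular optimal pair $(B,\sigma)$ with $B\supset K$, and on $A_B$. For $j\in[n']\setminus B$, the variable $\langle A_j,\lambda\rangle$ is a centered Gaussian conditioned to lie in $[-1,1]$. Its absolute value has decreasing density, so it exceeds $1-n^{-2}$ with probability at most $n^{-2}$. Hence, with probability $1-o(1)$,

$$|\langle A_j,\lambda\rangle|\le1-n^{-2}\qquad(j\in[n']\setminus B). \tag{8}$$

We next use an isolation argument in the spirit of [19]. The function $\varphi(y)=\max_Q\langle y,\cdot\rangle$ is convex and $1/c_1$-Lipschitz. With $\eta=n^{-6}$, put

$$\Delta_l(y)=\varphi(y+\eta e_l)+\varphi(y-\eta e_l)-2\varphi(y)\ge0.$$

The integral of $\Delta_l$ along any line parallel to $e_l$ is at most $2\eta^2/c_1$. Thus $\mathbb E_g\Delta_l(y_K)\le\eta^2/c_1$. By Markov's inequality, $\max_l\Delta_l(y_K)\le n^{-10}$ with probability $1-o(1)$. Testing the first two terms of $\Delta_l$ at $\lambda$ and any $\lambda'\in Q$ gives

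$$\langle y_K,\lambda-\lambda'\rangle\ge n^{-6}\|\lambda-\lambda'\|_\infty-n^{-10}. \tag{9}$$

Let $R_i$ be the $i$th row of $A_B^{-1}$. Take the largest $\theta$ for which $\lambda'=\lambda-\theta\sigma_iR_i$ belongs to $Q$. Either a constraint outside $B$ becomes tight, or $\theta=2$. By (8) and $\|A_j\|_1\le3n$, we have $\|\lambda-\lambda'\|_\infty\ge2n^{-4}$.

Now (9) gives $\theta|z_i|\ge n^{-10}$, so $\theta\ge n^{-11}/2$ by (7). Since $\theta\|R_i\|\le2/c_1$, every row has norm $O(n^{11})$. Therefore $\|A_B^{-1}\|\le n^{12}$.

Thus each $K$ lies in such a basis with probability $1-o(1)$. By Markov's inequality, with probability $1-o(1)$ at least half of all the sets $K$ do. The number of these bases is then at least

$$\frac12\binom{n'}{s_0}\Big/\binom m{s_0}\ge\frac12(n'/m)^{s_0}\ge e^{c_3n}.$$

For each $B\in\mathcal B$, fix a vertex $\lambda_B$ with that basis and a set $J_B\subset B$ of size $D$. Define

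$$V_B=\operatorname{span}\bigl(\lambda_B,\ R_i:i\in J_B\bigr).$$

This space has dimension $D+1$. For $v\in V_B$, the number $|\langle A_i,v\rangle|$ is the same for all $i\in B\setminus J_B$.

**Step 2: few of these spaces approach a small subspace.** Choose a constant $\gamma>0$ so small that $\sum_{j\le5\gamma n}\binom nj\le e^{c_3n/4}$. For a unit vector $v$ and $\beta\ge0$, put

$$I(v,\beta)=\{i\in[n']:\bigl||\langle A_i,v\rangle|-\beta\bigr|\le\kappa\}.$$

For a sufficiently small constant $\kappa>0$, with probability $1-o(1)$,

$$|I(v,\beta)|\le m+\gamma n\quad\text{for all }v,\beta. \tag{10}$$

To prove this, put $L=\lfloor m+\gamma n\rfloor$. A violation gives a set $I$ of size $L+1$ and signs $\sigma$ with $\|P_{\sigma^\perp}A_I^\top v\|\le\kappa\sqrt n$, where $P$ denotes orthogonal projection. If $\|A'\|\le3\sqrt n$, a point of a fixed $\kappa$-net of the sphere satisfies the same inequality with $4\kappa\sqrt n$.

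For fixed $I$, $\sigma$ and net point, this is a small-ball event for an $L$-dimensional standard Gaussian vector. Its probability is at most $(C\kappa)^L$, with $C=C(\rho)$. The union bound $3^n(3/\kappa)^m(C\kappa)^L$ tends to zero for small $\kappa$. This proves (10).

Choose $c_4\in(0,1/2)$ with $324c_4^2\le\gamma\kappa^2$. Call $B$ *close* to a subspace $U$ if some unit vector of $V_B$ is within distance $c_4$ of $U$. We claim:

$$\text{if }\dim U\le16q^{10},\text{ at most }e^{c_3n/2}\text{ members of }\mathcal B\text{ are close to }U. \tag{11}$$

Indeed, such a unit vector $v'$ is within $3c_4$ of a point $v$ in a $c_4$-net of the unit sphere of $U$. Round the common value of $|\langle A_i,v'\rangle|$ on $B\setminus J_B$ to the nearest multiple $\beta$ of $\kappa$. There are $e^{o(n)}$ possible pairs $(v,\beta)$.

Since $\|A'^\top(v-v')\|\le9c_4\sqrt n$, at most $\gamma n$ entries of this vector exceed $\kappa/2$ in absolute value. Hence $|B\setminus I(v,\beta)|\le2\gamma n$. By (10), the symmetric difference of $B$ and $I(v,\beta)$ has size at most $5\gamma n$. Each pair therefore accounts for at most $e^{c_3n/4}$ bases, which proves (11).

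**Step 3: a nearly orthogonal subfamily.** We use an energy increment argument. Let the columns of $O_B$ be an orthonormal basis of $V_B$, and put $n_0=\lceil e^{q^4}\rceil$. Start with $U=\{0\}$ and $\mathcal F=\mathcal B$. Call $B$ and $B'$, possibly equal, *linked* if

$$\|O_B^\top P_{U^\perp}O_{B'}\|>q^{-4}.$$

If some $B\in\mathcal F$ is linked to at least $|\mathcal F|/(2n_0)$ members, keep only those members and replace $U$ by $U+V_B$. Repeat as long as possible.

For every retained $B'$, a round increases $\|P_UO_{B'}\|_F^2$ by more than $q^{-8}$. This quantity is at most $D+1\le4q$, so there are at most $4q^9$ rounds. At the end,

$$\dim U\le16q^{10},\qquad|\mathcal F|\ge e^{c_3n-O(q^{13})}=e^{c_3n-o(n)}.$$

By (11), at least half of $\mathcal F$ is not close to $U$. Each such member is linked to itself, and to fewer than $|\mathcal F|/(2n_0)$ members in total. Greedy selection gives $n_0$ bases satisfying

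$$c_4^2I\preceq O_B^\top P_{U^\perp}O_B\preceq I,\qquad\|O_B^\top P_{U^\perp}O_{B'}\|\le q^{-4}\quad(B\ne B'). \tag{12}$$

**Step 4: hitting the target.** We finish with a second moment argument, as in random number partitioning [20]. Condition on $A'$.

For a selected $B$ and $j\in N$, define $\alpha\in\mathbb R^B$ by $\alpha_i=-\Xi_{ij}$ on $J_B$. Make its other entries equal, with $\sum_i\alpha_i=1-2^{-12q-1}$. Then $\|\alpha\|=O(n^{-1/2})$. With $\sigma=A_B^\top\lambda_B$, the vector $\sum_i\alpha_i\sigma_iA_i$ has norm $O(1)$. Let $Y_B$ have these $d$ vectors as columns.

Let $E_B$ be the event that every entry of $O_B^\top(A_N-Y_B)$ has absolute value at most $2^{-13q}$. The vectors $\lambda_B$ and $R_i$, $i\in J_B$, lie in $V_B$ and have norm at most $n^{12}$. So $E_B$ implies (a)–(c) after replacing $A_i$ by $\sigma_iA_i$ for $i\in B$.

We have $\mathbb E\|O_B^\top P_UA_N\|_F^2\le12q^2$. With probability $1-o(1)$, this squared norm is at most $q^3$ for at least half of the selected bases. Condition on $P_UA_N$ and keep those bases.

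Each $O_B^\top A_N$ is now Gaussian in dimension $O(q^2)$, and its column covariances and cross-covariances are given by (12). The cube defining $E_B$ lies within squared distance $O(q^3)$ of the mean. Consequently,

$$\Pr(E_B)\ge e^{-O(q^3)}.$$

For $B\ne B'$, center and whiten the two Gaussian vectors separately. Their joint covariance has eigenvalues in $[1-r,1+r]$, where $r=q^{-4}/c_4^2$. On the product of the two cubes, the ratio of the joint density to the product density is at most

$$(1-r)^{-O(q^2)}\exp\bigl(O(rq^3)\bigr)=1+o(1).$$

Thus $\Pr(E_B\cap E_{B'})\le(1+o(1))\Pr(E_B)\Pr(E_{B'})$, while $\sum_B\Pr(E_B)\to\infty$. By Chebyshev's inequality, some $E_B$ occurs with probability $1-o(1)$. □

### B. Proof of Theorem 1

We use Theorem 3 to place a thin polytope between the basis pursuit solution and the signal. Put

$$q=\lfloor n^{1/14}\rfloor,\quad\Lambda=n^{13},\quad\delta=2^{4-q},\quad a=2^{-4q},\quad b=2^{-7q},\quad\epsilon=2^{-11q}.$$

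Every fixed power of $\Lambda$ is $2^{o(q)}$. All inequalities below are for large $n$.

**Step 1: the tableau.** Write $\xi=(t,w)$, with $w=(w_0,\dots,w_q)$. Let $M_i(\xi)$ denote the $2q+1$ affine functions

$$(b/a)t-w_0,\qquad2w_{j-1}-w_j,\qquad2b-2w_{j-1}-w_j\qquad(j\in[q]).$$

Let the rows of $\Lambda^4\Xi$ be their linear parts, followed by the form $-t-\Lambda^3\sum_jw_j$. Work on the events of Lemma 2 and Theorem 3 for this $\Xi$. Changing column signs only changes the corresponding signs in the signal and iterates.

Write $J=J_0\cup\{i_*\}$, where $i_*$ corresponds to the last row. Put $T=B\cup N$. Let $H\xi$ equal $\xi$ on $N$, equal $-A_B^{-1}A_N\xi$ on $B$, and vanish elsewhere. The columns of $H$, and all vectors $A_B^{-1}A_i$, have norm at most $\Lambda$. The entries of $H^\top\mathbf 1$ lie in $(0,\epsilon)$.

Let $j_0\in N$ be the coordinate of $t$. Put $h=H(1,0)$ and $\beta=\|h\|^2\in[1,\Lambda^2]$. The negative entries of $h$ have total mass at least $(\|h\|_1-\epsilon)/2$. By Lemma 2(b), any $s_0$ entries have mass at most $\|h\|_1/3$. Since $\|h\|_1\ge1$, at least $s_0$ entries are at most $-1/(7m)$.

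Let $Z$ consist of $i_*$ and $\lfloor s_0/2\rfloor$ such indices outside $J$. Then

$$h_i\le-\tfrac12\Lambda^{-4},\qquad|H_{ij}|\le2\Lambda^3|h_i|\qquad(i\in Z,\ j\in N). \tag{13}$$

Set $I=N\cup J_0\cup Z$ and $S=(B\setminus Z)\cup\{j_0\}$. Thus $|I|\le s_0$ and $|S|=m-\lfloor s_0/2\rfloor\le(1-c)m$.

**Step 2: the signals.** Write $p=t/a$ and $\tau=w/b$. Define $f\in\mathbb R^N$ by

$$\langle f,\xi\rangle=\tfrac12\beta a^2\bigl[\Gamma(\tau)-2\tau_0+2(1-\delta)p\bigr]. \tag{14}$$

Its $t$-coefficient is $\beta a(1-\delta)$, and $\|f\|_\infty\le\Lambda^22^{-q}$.

For $x\in\mathbb R^S$, put $\ell=x_{j_0}$ and $z=x-\ell h$. Then $z\in\mathbb R^B$, $Az=Ax$ and $z_Z=-\ell h_Z$. Consider the following open conditions on $x$:

1. $\Lambda^{-12}<\ell<2\Lambda^{-12}$ and $|\|z\|-1|<\epsilon$.
2. $\epsilon<\Lambda^4z_i-M_i(0)<2\epsilon$ for $i\in J_0$.
3. $z_i>1/n$ for $i\in B\setminus I$.
4. $\|H^\top z+f\|_\infty<\epsilon$.
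5. $\lambda_*=A_B^{-\top}(\mathbf 1-z)_B$ satisfies $|\langle A_i,\lambda_*\rangle|<1-1/n$ for $i\notin T$.

We show that these conditions can be met. Take $\ell=\frac32\Lambda^{-12}$. By (5), choose $\lambda'$ so that $A^\top\lambda'$ agrees with $A^\top\lambda$ on $I$ and has absolute value at most $1/2$ elsewhere.

Also choose $\lambda''$ so that $A^\top\lambda''$ equals $f$ on $N$, equals $\Lambda^{-4}(M_i(0)+\frac32\epsilon)$ on $J_0$, and equals $-\ell h$ on $Z$. By (5), its remaining entries can be bounded by $\Lambda^{-11}$. Define

$$z=\bigl(\theta A^\top(\lambda-\lambda')+A^\top\lambda''\bigr)_T-f.$$

This vector has the required values on $I$, and $H^\top z=-f$. On $B\setminus I$, its entries lie between $\theta/2-\Lambda^{-11}$ and $3\theta/2+\Lambda^{-11}$. By continuity, $\|z\|=1$ for some $\theta\in[1/(2\sqrt m),1]$. This gives conditions 1–4.

Finally, $\lambda_*=(1-\theta)\lambda+\theta\lambda'-\lambda''$. Outside $T$, its correlations are at most $1-\theta/2+\Lambda^{-11}$ in absolute value, which gives condition 5. So $x=z+\ell h$ satisfies all five conditions.

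Fix any $x$ satisfying them. Since $z\ge0$, Theorem 3(a) makes $\lambda$ a strict dual certificate for $z$. Hence $x^1=z$.

**Step 3: the polytope.** Let $F=\{\xi:z+H\xi\ge0\}$. For $\|\xi\|_1\le1$, condition 2 and Theorem 3(c) give

$$0<\Lambda^4(z+H\xi)_i-M_i(\xi)<3\epsilon\qquad(i\in J_0). \tag{15}$$

If $\xi\in F$, the coordinates in $N$ and the coordinate $i_*$ imply

$$\xi\ge0,\qquad\ell-t\ge\tfrac12\Lambda^3\|w\|_1,\qquad\|\xi\|_1\le\ell. \tag{16}$$

Put $\eta=3\epsilon/b$. By (15), $\tau_0\le p+\eta$ and $\tau$ satisfies Lemma 3(b). In particular, $\|w\|_1\le\Lambda b$ on $F$.

Conversely, suppose that $\xi\ge0$, $\|w\|_\infty\le b$ and $t\le\ell-4\Lambda^4b$. Then (13), (15) and condition 3 give

$$(z+H\xi)_i\ge\begin{cases}\Lambda^{-4}M_i(\xi),&i\in J_0,\\ b,&i\in Z,\\ 1/(2n),&i\in B\setminus I.\end{cases} \tag{17}$$

The points $(0,0)$ and $(\ell,0)$ also belong to $F$. They represent $z$ and $x$.

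Define the convex function

$$g(p)=\begin{cases}p^2,&0\le p\le1,\\2p-1,&p\ge1.\end{cases}$$

Lemma 3(b) and $\tau_0\le p+\eta$ give

$$\Gamma(\tau)-2\tau_0+2p\ge g(p)-4\eta\qquad\text{on }F. \tag{18}$$

For $0\le p\le P:=\ell/(2a)$, take $\tau_0=\min(p,1)$ and $\tau_j=\phi(\tau_{j-1})$. By (17), this defines a point $\xi(p)\in F$. At this point the left side of (18) is at most $g(p)+4^{-q-1}$.

**Step 4: every iterate stays in the polytope.** Suppose $x^k=z+H\xi^k$ with $\xi^k=(t_k,w^k)\in F$. Then $1/2\le\|x^k\|\le2$ and $\|u^k-z\|\le3\Lambda\ell$. By condition 4, the rescaled objective on $F$ is

$$\Phi_k(\xi):=\|x^k\|\langle\mathbf 1-u^k,H\xi\rangle=\langle f,\xi\rangle-\langle H\xi^k,H\xi\rangle+\langle e^k,\xi\rangle, \tag{19}$$

where $\|e^k\|_\infty\le3\epsilon$. Write $\Phi_k(\xi)=-\alpha_kt+\langle\varphi_k,w\rangle$. The bounds on $f$ and $F$ give

$$|\alpha_k-\beta t_k|\le2\Lambda^2a,\qquad\|\varphi_k\|_\infty\le2\Lambda^2\ell. \tag{20}$$

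Let $\hat\xi=(\hat t,\hat w)$ minimize $\Phi_k$ on $F$. Let $\tilde t$ be the point of $[a,\ell-4\Lambda^4b]$ nearest to $\hat t$, and put $\tilde w=(b/2)\mathbf 1$. Every $M_i(\tilde\xi)$ is at least $b/2$. By (17), every entry of $z+H\tilde\xi$ in $T$ is at least $\Lambda^{-4}b/2$.

We have $-2\Lambda^2a\le\alpha_k\le2\Lambda^2\ell$ and $-a\le\hat t-\tilde t\le4\Lambda^4b$. Since $a^2\le\ell b$,

$$\Phi_k(\tilde\xi)-\Phi_k(\hat\xi)\le\max(2\Lambda^2a^2,8\Lambda^6\ell b)+4\Lambda^3\ell b\le9\Lambda^6\ell b.$$

By (6), a multiplier satisfies $\|\pi\|_1\le36\Lambda^{10}\ell<2$. Its dual vector is $\lambda_k=A_B^{-\top}(\mathbf 1-u^k-\pi)_B$. For $i\notin T$,

$$|\langle A_i,\lambda_k-\lambda_*\rangle|\le\Lambda(\|u^k-z\|+\|\pi\|)\le37\Lambda^{11}\ell<1/n.$$

Condition 5 and Lemma 4 now show that $x^{k+1}=z+H\xi^{k+1}$, where $\xi^{k+1}$ minimizes $\Phi_k$ on $F$. Since $\xi^1=0$, this holds for every $k\ge1$.

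**Step 5: slow motion and exact recovery.** Put

$$p_k=t_k/a,\qquad v=p_k+\delta,\qquad G(p)=g(p)-2vp,\qquad E=4^{-q}.$$

On $F$,

$$|\langle H\xi^k,H\xi\rangle-\beta t_kt|\le\Lambda^3b(t_k+t)+\Lambda^4b^2.$$

Combining this with (14), (18) and (19) gives

$$\frac{2\Phi_k(\xi)}{\beta a^2}\ge G(p)-E(1+p_k+p),\qquad\frac{2\Phi_k(\xi(p))}{\beta a^2}\le G(p)+E(1+p_k+p).$$

By optimality, for every $p'\in[0,P]$,

$$G(p_{k+1})-G(p')\le E(2+2p_k+p_{k+1}+p'). \tag{21}$$

Recall that $\delta^2=256E$. We obtain four statements.

(i) *If $v\le1/2$, then $p_{k+1}\le p_k+3\delta/2$.* Take $p'=v$ in (21). The difference $G(p)-G(v)$ equals $(p-v)^2$ for $p\le1$ and is at least $p/4$ for $p\ge1$. Hence $p_{k+1}\le1$ and $(p_{k+1}-v)^2\le5E$.

(ii) *If $p_k\le1$, then $p_{k+1}\ge p_k+\delta/2$.* Otherwise take $p'=p_k+3\delta/4$. Since $G'\le-\delta/2$ on $[0,p']$, the left side of (21) is at least $\delta^2/8=32E$. The right side is at most $8E$.

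(iii) *If $p_k>1$, then $t_{k+1}\ge\ell/4$.* Otherwise $p_{k+1}<P/2$, and we take $p'=P$. Since $G'\le-2\delta p_k$, the left side of (21) is at least $\delta p_kP$. The right side is at most $6Ep_kP$, which is smaller.

(iv) *If $t_k\ge\ell/4$, then $x^{k+1}=x$.* Here $\alpha_k\ge\ell/8$. By (16) and (20),

$$\Phi_k(\xi)-\Phi_k(\ell,0)\ge\ell(\ell-t)\Bigl(\frac18-\frac4\Lambda\Bigr)\qquad(\xi\in F).$$

Since $t=\ell$ forces $w=0$, the unique minimizer is $(\ell,0)$.

Statements (ii)–(iv) prove part (b). By (i) and $p_1=0$, we have $p_k\le3/8$ for $k\le1/(4\delta)=2^{q-6}$. For these $k$, coordinate $j_0$ gives $\|x^k-x\|\ge\ell/2$. Since $\|x\|\le2$, $\ell>n^{-156}$ and $2^{q-6}\ge\exp(n^{1/15})$, part (c) follows.

By (iv), $x$ is the unique feasible minimizer of the polyhedral function $\|\cdot\|_1-\langle x/\|x\|,\cdot\rangle$. That function therefore grows at least linearly away from $x$ on the feasible set. It differs from the objective of (2) by a second-order term, so $x$ is a strict local minimizer.

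Finally, almost surely any $m$ columns of $A$ are independent. Since $|S|<m$, for each $S'\ne S$ with $|S'|\le|S|$, the vectors $x\in\mathbb R^S$ with $Ax\in\operatorname{range}A_{S'}$ form a proper subspace. Remove these finitely many subspaces from the open set of Step 2, and call the result $\Omega$. This proves part (a). □

### C. Proof of Theorem 2

Here $s$ and $q$ are fixed, and a parameter $a>0$ tends to zero. Implicit constants may depend on $s$ and $q$. Put $b=a^{3/2}$, $\chi=4sa^2$ and $\delta=2^{4-q}$.

**Step 1: the null space.** Split the coordinates into $3q+4$ blocks of size $2s$. In the first block, define

$$h=(-\mathbf 1_s,(1-4a)\mathbf 1_s),\qquad x=(\mathbf 1_s+\vartheta(\mathbf 1_s-e_s),0),\qquad\vartheta=\frac{s(1-4a)^2}{s-1}.$$

Extend both vectors by zero. Then $\langle x+h,h\rangle=0$ and $\|x\|\le3\sqrt s$. Also $\nu:=\|x+h\|\ge\sqrt6-o(1)$.

For $\xi=(t,\tau_0,\dots,\tau_q)$, let $M_i(\xi)$ denote the $3q+1$ forms

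$$\tau_0,\qquad\tau_j,\qquad2\tau_{j-1}-\tau_j,\qquad2t-2\tau_{j-1}-\tau_j\qquad(j\in[q]).$$

Define $H\xi$ to equal $th+4\chi\tau_0e_1$ on the first block. On the other blocks it is constant, with respective values $bM_i(\xi)$, $a(t-\tau_0)$ and $r(\xi)$. The linear form $r$ is determined by

$$\langle\mathbf 1,H\xi\rangle=\frac\chi{2\nu}L(\xi),\qquad L(\xi)=\Gamma(\tau)+(8\vartheta-2\delta)\tau_0-t. \tag{22}$$

Summing the coordinates gives $r(\xi)=a(t+\tau_0)+O(b)\|\xi\|$.

If all $M_i(\xi)\ge0$, then $0\le\tau_j\le t$ for every $j$. For small $a$, it follows that

$$F:=\{\xi:x+H\xi\ge0\}=\{\xi:t\le1,\ M_i(\xi)\ge0\text{ for all }i\}.$$

This is a pyramid with apex $0$ and base $t=1$.

**Step 2: the matrix.** Let $W_a$ consist of all vectors that have arbitrary constant values on the last $3q+3$ blocks and equal $th+4\chi(t-y_1/a)e_1$ on the first block, for some $t$. Here $y_1$ is the value on the block assigned to $a(t-\tau_0)$. Then $\operatorname{range}H\subset W_a$.

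Let $P$ project onto $W_a^\perp$. As $a\to0$, it tends to a block diagonal matrix $P_0$. Each block has the form $I-\sigma\sigma^\top/(2s)$ for a sign vector $\sigma$. The entrywise square $P_0\circ P_0$ has blocks

$$(1-1/s)I+\mathbf 1\mathbf 1^\top/(4s^2),$$

so it is invertible. Let $P'$ project onto $(\operatorname{range}H)^\perp$, and define

$$\gamma=(P\circ P)^{-1}(\mathbf 1-a\operatorname{diag}P'),\qquad C=P\operatorname{diag}(\gamma)P+aP'.$$

Since $\gamma\to\frac{2s}{2s-1}\mathbf 1$, the matrix $C$ is positive semidefinite for small $a$. It has unit diagonal and kernel $\operatorname{range}H$, and it tends to $\frac{2s}{2s-1}P_0$. A factorization $C=A^\top A$ with $n-q-2$ rows proves (a).

At least two of the forms $M_i$ are nonzero at every $\xi\ne0$. Thus every nonzero kernel vector has at least $4s$ nonzero entries, which proves (b).

**Step 3: the iterates stay in the pyramid.** At $\xi=(\frac12,\frac14,\dots,\frac14)$, every entry of $x+H\xi$ is at least $b/4$. By (6), any objective on $F$ with coefficients $O(a^2)$ has a multiplier of norm $O(a^2/b)=o(1)$.

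In particular, Lemma 4 with $T=[n]$ applies to the first step, which minimizes $L$ on $F$. By Lemma 3(b) and homogeneity, $\Gamma\ge0$ on $F$. The unique minimizer is therefore $\xi^1=(1,0)$.

Suppose $x^k=x+H\xi'$ with $\xi'=(t',\tau')\in F$. Direct expansion gives

$$\langle x^k,H\xi\rangle=-(1-t')\|h\|^2t+\chi\bigl[4\vartheta\tau_0+t-4\tau_0't+\tau_0'\tau_0\bigr]+O\bigl(a^2(1-t')+ab\bigr)\|\xi\|. \tag{23}$$

Also, $\|x^k\|=\nu+O(1-t'+a)$ and $\|x^k\|\ge\nu-o(1)$. Hence

$$\langle\mathbf 1-u^k,H\xi\rangle=\omega t+R(\xi),\qquad\omega=\frac{(1-t')\|h\|^2}{\|x^k\|},$$

where $R$ has coefficients $O(a^2)$. Fix a constant $C_0$ with $|R(\xi)|\le C_0a^2t$ on $F$.

If $\omega\le C_0a^2$, there is a multiplier of norm $o(1)$. Otherwise, $C_0a^2t+R$ is minimized at the apex and has a multiplier of norm $o(1)$ there. Add

$$\frac{\omega-C_0a^2}{s(1-4a)}\le\frac2{\sqrt6}+o(1)$$

to its last $s$ entries in the first block. Since $x$ vanishes on those entries, the result is a multiplier for $\omega t+R$. In both cases Lemma 4 applies, and the next iterate is a minimizer on $F$.

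**Step 4: counting the iterations.** Put $\Theta=2(1-t')\|h\|^2/\chi$ and $v=\tau_0'+\delta$. By (22) and (23), a positive multiple of the objective on $F$ is

$$\Psi(\xi)=\Gamma(\tau)-2v\tau_0+(\Theta+8\tau_0'-3)t+o(1)(1+\Theta)t.$$

The error is uniform in $\xi,\xi'\in F$. On the base, Lemma 3 gives

$$\Gamma(\tau)-2v\tau_0\ge(\tau_0-v)^2-v^2,$$

and for each $\tau_0\in[0,1]$ this bound is attained to within $4^{-q-1}$.

If $\Theta\ge5$ or $\tau_0'\ge1/2$, then $\Psi>0$ on the base. The apex is the unique minimizer, so $x^{k+1}=x$. This includes the case $x^k=x$.

Otherwise, every minimizer on the base has $|\tau_0-v|\le2^{-q}=\delta/16$. Every minimizer on $F$ is a multiple of such a point by a factor in $[0,1]$. Thus the new point either has $\Theta\ge5$, or has $t=1-o(1)$ and $\tau_0\ge\tau_0'+\delta/2$. Consequently every run reaches $x$ and remains there.

Finally, if $t'=1$ and $\tau_0'\le1/4$, the minimum of $\Psi$ on the base is negative. The next point then has $t=1$ and $\tau_0\le\tau_0'+2\delta$. Starting from $\xi^1=(1,0)$, every run therefore stays on the base for $k\le1/(8\delta)=2^{q-7}$. For these $k$,

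$$\|x^k-x\|\ge\sqrt{2s}-o(1)\ge\tfrac25\|x\|.$$

Choosing $a$ sufficiently small proves (c). □
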